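# Scan Clustering: The Power Envelope

Claude

*Autonomous unpublished manuscript*

We determine how much cluster area a method must miss if it controls the false discovery proportion for a Poisson process in $d\ge2$ dimensions whose clusters are separated at a known scale. At every fixed intensity whose clusters are smooth, strictly separated and have a jump at the edge, the answer passes through three regimes as the false discovery tolerance grows. In the first, which includes familywise control, we find the exact asymptotic constant. In the second we find the exact order. In the third nothing need be missed. One procedure, with finite-sample error control, attains all these limits. Over a polynomial range of tolerances, no monotone scan and no augmented familywise test can attain them.

## 1 Introduction

A map of disease clusters or of astronomical sources can be wrong in two ways. It can include background, and it can leave out parts of the clusters. False discovery control limits the first error. This paper asks how small the second error can then be.

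We observe a Poisson process on $S=[0,1]^d$, $d\ge2$, with intensity $n\nu(s)$. Here $n\ge3$ is known, and $\nu$ is an unknown bounded function with $\nu_0=\inf\nu>0$. The clusters make up $S_1=\{s:\nu(s)>\nu_0\}$, and $S_0=S\setminus S_1$ is the background. We write $\lambda$ for Lebesgue measure and call it area in every dimension. A rejection region $R\subset S$ has false discovery proportion $\Gamma(R)=\lambda(R\cap S_0)/\lambda(R)$, with $0/0=0$, and *missed area* $\lambda(S_1\setminus R)$.

Perone Pacifico, Genovese, Verdinelli and Wasserman (2004a) showed how to control $\mathbb P(\Gamma(R)>\gamma)$ for random fields. Their sequel (2004b), which we call PGVW, deals with the fact that a scan spreads each cluster into the background. PGVW shave the rejection region by a Minkowski difference, take a union over bandwidths, and augment the result as in van der Laan, Dudoit and Pollard (2004). Their guarantee rests on a separation condition. For a spherical kernel of radius $r$, and points of $S$, it reads

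$$\text{every } s\in S_0 \text{ lies in a closed ball of radius } r \text{ that is disjoint from } S_1. \tag{1}$$

PGVW compare their power with that of the best single bandwidth, and ask how the bandwidths should be chosen. Behind this lies the question of how much power any method can have under (1).

Later work does not, to our knowledge, answer that question. Blanchard, Delattre and Roquain (2014) and Picard, Reynaud-Bouret and Roquain (2018) control false discovery rates for Poisson scans. Sharp results are known for detecting a cluster (Walther 2010) and for testing in sparse sequences (Abraham, Castillo and Roquain 2024). Asymptotic confidence regions exist for level sets and jump curves (Mammen and Polonik 2013; Sommerfeld, Sain and Schwartzman 2018; Bengs, Eulert and Holzmann 2019). Closest in aim are Reeve, Cannings and Samworth (2023), who find minimax rates for the mass missed by a familywise procedure in Hölder regression. For estimating a convex set, or one with curvature bounds, the benchmark rate is $n^{-2/(d+1)}$ (Korostelev and Tsybakov 1993; Mammen and Tsybakov 1995; see also Walther 1997).

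We fix an intensity with smooth, strictly separated clusters and a jump at their edges. We minimize its missed area over all procedures that control false discoveries under (1), including procedures designed for that one intensity. The minimum changes its behavior at two tolerances,

$$\gamma_1=n^{-(d+3)/(2d+2)},\qquad \gamma_2=n^{-4/(d+3)}. \tag{2}$$

Well below $\gamma_1$ we find it to first order, with an explicit constant. From $\gamma_1$ to a small multiple of $\gamma_2$ it has order $(n\gamma)^{-4/(d-1)}$. Beyond a large multiple of $\gamma_2$ it is zero. We then attain the minimum without knowing the intensity. The procedure shaves with thin caps that follow the estimated boundary, and it bounds the number of caps that are falsely rejected. It is a theoretical construction, and we make no claim about its cost or its power in small samples.

Several ideas are borrowed. Optimizing a confidence set at one parameter value goes back to Pratt (1961). Checking a pilot fit on independent data follows Robins and van der Vaart (2006). Estimating the number of true or false nulls is the subject of Schweder and Spjøtvoll (1982) and Meinshausen and Rice (2006). Our lower bounds use the mixture method of Ingster and Suslina (2003); see also Donoho and Jin (2004). The rate $\gamma_1$ is known as the minimax rate for estimating the volume of a support (Gayraud 1997; Arias-Castro, Pateiro-López and Rodríguez-Casal 2016), and the latter paper also removes random caps.

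## 2 The Power Envelope

Fix $r>0$ and $\alpha,\beta>0$ with $\alpha+\beta<1$. An *$r$-ball* is a closed ball of radius $r$. Let $\mathcal N$ be the class of intensities that satisfy (1). No smoothness is imposed on $\mathcal N$. A possibly randomized procedure $R$ is *valid* at tolerance $\gamma=\gamma_n\in[0,1)$ if

$$\mathbb P_\nu(\Gamma(R)>\gamma)\le\alpha\qquad\text{for all }\nu\in\mathcal N. \tag{3}$$

Tolerance zero is familywise control, up to sets of area zero. Let $\mathrm{miss}(R,\nu)$ be the $1-\beta$ quantile of the missed area under $\nu$. The *power envelope* is

$$\Psi_n(\nu)=\inf\{\mathrm{miss}(R,\nu):\ R\text{ is valid}\}.$$

For an integer $A\ge2$, let $\mathcal R_A$ consist of the intensities that equal a function $\mu$ on a nonempty open set $K$ and a constant $\nu_0$ elsewhere, subject to the following conditions.

**(R1)** $K$ is at distance at least $1/A$ from $\partial S$. Each $y\in\partial K$ is the origin of orthonormal coordinates $(w,z)\in\mathbb R^{d-1}\times\mathbb R$ in which $K=\{z<f_y(w)\}$ within distance $1/A$ of $y$. Here $f_y(0)=0$, $\nabla f_y(0)=0$ and $\|f_y\|_{C^5}\le A$.

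**(R2)** With $v_y$ the outer unit normal, all $y\in\partial K$ and $s\in K$ satisfy

$$\phi_y(s)\equiv\frac{|s-y|^2}{2r}-\langle s-y,v_y\rangle\ \ge\ \frac{|s-y|^2}{A}.$$

**(R3)** $\|\mu\|_{C^d(\mathbb R^d)}\le A$, $\nu_0\ge1/A$, and $\mu\ge\nu_0+1/A$ on $K$.

We call $\nu$ *regular* if it lies in some $\mathcal R_A$. The set $K=S_1$ need not be connected or convex. Condition (R2) is a strict form of (1). It implies that each outer tangent $r$-ball $\{\phi_y\le0\}$ misses $K$, and it holds for some $A$ if a ball of radius greater than $r$ rolls freely outside $K$.

Let $\kappa_i(y)$ be the principal curvatures, the eigenvalues of $-\nabla^2f_y(0)$. By (R2), $\kappa_i+1/r\ge2/A$. Write $I(x,x')=x\log(x/x')-x+x'$ for the Poisson divergence, and $\omega_{d-1}$ for the volume of the unit ball of $\mathbb R^{d-1}$. Define

$$\mathcal K(y)=\prod_{i=1}^{d-1}\Big(\kappa_i(y)+\frac1r\Big),\qquad J(y)=I\Big(\mu(y),\frac{\nu_0^2}{\mu(y)}\Big),$$

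$$\tau(y)=\frac12\left(\frac{(d+1)\sqrt{\mathcal K(y)}}{\omega_{d-1}\,J(y)}\right)^{2/(d+1)},\qquad \Omega(\nu)=\int_{\partial K}\tau(y)\,dy, \tag{4}$$

where $dy$ is surface measure. Finally, let

$$\Lambda=2\log\frac{\gamma_1}{\max(\gamma,1/n)}. \tag{5}$$

Always $\Lambda\le\log n$, and $\Lambda=\frac{d-1}{d+1}\log n$ under familywise control.

**Theorem 1** *Let $\nu$ be regular. There are constants $0<c<C<\infty$, depending on $\nu,d,r,\alpha,\beta$, such that the following hold as $n\to\infty$.*

*(a) If $\gamma/\gamma_1\to0$, then*
$$\Psi_n(\nu)=(1+o(1))\,\Omega(\nu)\,(\Lambda/n)^{2/(d+1)}.$$

*(b) If $\liminf\gamma/\gamma_1>0$ and $\gamma\le c\gamma_2$, then $\Psi_n(\nu)\asymp(n\gamma)^{-4/(d-1)}$.*

*(c) If $\gamma\ge C\gamma_2$, then $\Psi_n(\nu)=0$ for all large $n$.*

*The procedure $\widehat R$ of Section 4 uses only the data and $n,d,r,\alpha,\beta,\gamma$. It is valid for every $n$, and (a)–(c) hold with $\mathrm{miss}(\widehat R,\nu)$ in place of $\Psi_n(\nu)$.*

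Two familiar kinds of procedure fall short of the envelope. Call $R$ *monotone* if adding points to the data, with any randomization held fixed, never removes a location from $R$. With known background and fixed bandwidths, single-step, step-down and step-up thresholding of nonnegative kernel statistics are monotone. Shaving and unions preserve this property. Call $R$ an *augmentation* if $\lambda(R\setminus R')\le\gamma\lambda(R)$ for some $R'\subset R$ that is valid at tolerance zero.

**Theorem 2** *Let $\nu$ be regular.*

*(i) There is $c>0$ such that, for large $n$ and $\gamma\le cn^{-2/(d+1)}$, every valid monotone procedure has $\mathrm{miss}(R,\nu)\ge cn^{-2/(d+1)}$.*

*(ii) If $\gamma=o((\log n/n)^{2/(d+1)})$, every augmentation has*
$$\mathrm{miss}(R,\nu)\ge(1-o(1))\,\Omega(\nu)\left(\frac{(d-1)\log n}{(d+1)n}\right)^{2/(d+1)}.$$

*The lower bounds here and in Theorem 1 remain true if $\nu_0$ is known, so that (3) is required only for that background level.*

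Thus, for $n^{-4/(d+3)}\ll\gamma\ll n^{-2/(d+1)}$, procedures of both kinds miss an area much larger than $\gamma$. In the same range $\widehat R$ misses nothing, with probability at least $1-\beta$.

The proofs are built on caps. Let $B(y,h)$ be the $r$-ball centered at $y+(r-h)v_y$. It is the tangent ball pushed into $K$ to depth $h$. Put $\mathrm{cap}(y,h)=K\cap B(y,h)$. From now on $c$ and $C$ are positive constants that may change from line to line. Unless we say otherwise, they depend only on $d,r,\alpha,\beta$ and $A$. The next lemma is proved in Section 8.

**Lemma 1** *Assume (R1) and (R2), and let $h\le c$.*

*(i) The set $\mathrm{cap}(y,h)$ lies within $C\sqrt h$ of $y$ and within $h$ of $\partial K$. Its area is*
$$(1+O(\sqrt h))\,\frac{\omega_{d-1}}{d+1}\,(2h)^{(d+1)/2}\,\mathcal K(y)^{-1/2}.$$

*(ii) If $|y-y'|\le\sigma\sqrt h$ and $h\{1+C(\sigma+\sigma^2+\sqrt h)\}\le h'\le c$, then $\mathrm{cap}(y,h)\subset B(y',h')$.*

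*(iii) If an $r$-ball $B$ meets $K$, then either $B=B(y,h')$ for some $y\in\partial K$ and $h'<2h$, or $B\cap K$ contains an open ball of radius $h$.*

The function $\tau$ is chosen so that

$$J(y)\,\lambda\big(\mathrm{cap}(y,t\tau(y))\big)=(1+O(\sqrt t))\,t^{(d+1)/2}. \tag{6}$$

**Remark 1.** The divergence $J$ can be written as

$$J=2I(\mu,\nu_0)+(\mu-\nu_0)^2/\mu. \tag{7}$$

Here is the informal reason it appears. Among $M$ caps of area $t$, about $\sqrt M\exp\{-nt(\mu-\nu_0)^2/(2\mu)\}$ can be lowered to background without detection. A lowered cap looks like a typical cluster cap with probability about $\exp\{-ntI(\mu,\nu_0)\}$. Up to logarithms, $M\approx(n\gamma_1)^2$ and we can afford $\max(n\gamma,1)$ mistakes. Balancing these quantities gives $ntJ\approx\Lambda$. □

**Remark 2.** For one convex cluster of constant height, $\Omega$ tends to a multiple of the affine surface area as $r\to\infty$. The geometric factor in (4) is the one in the floating body formula of Schütt and Werner (1990). □

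## 3 The Test Statistic

In this section a *window* is a measurable set together with two numbers $m>0$ and $\rho\in(0,1)$. Its count $N$ is Poisson with unknown mean $x$. We think of $m$ as a prediction of $x$, and we call the window *null* if $x\le\rho m$. Let $F_x$ be the Poisson distribution function with mean $x$.

Windows are of two types. A *tested* window must have $m\ge2$, and it is rejected when $N\ge m-m^{2/3}$. For such a window, let $q$ be the rejection probability at $x=\rho m$ and let $u=\lfloor\rho^2m\rfloor$. An *untested* window is always rejected, and we set $q=1$ and $u=\infty$. In both cases let $k=q/\{(1-\rho)^2F_{\rho m}(u)\}$ and

$$g(N)=k\left[1\{N\le u\}-\frac{2N}{m}1\{N\le u+1\}+\frac{N(N-1)}{m^2}1\{N\le u+2\}\right]. \tag{8}$$

Define also

$$\begin{aligned}
a&=81k^2F_{m-1}(u+2), & b^2&=81km^4 &&\text{(tested)},\\
a&=4k^2/m^2, & b^2&=16k(1+m)/m^2 &&\text{(untested)}.
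\end{aligned}\tag{9}$$

The mean of $g$ vanishes to second order at the prediction, yet it bounds the probability of a false rejection whatever the true mean may be.

**Lemma 2** *For every $x\ge0$,*
$$G(x)\equiv\mathbb E_x\,g(N)=k(1-x/m)^2F_x(u)\ge0,\qquad \mathbb V_x\,g(N)\le a+b^2G(x)+bG(x)^{3/2}.$$
*A null window is rejected with probability at most $G(x)$.*

Proof: The three terms in brackets in (8) have means $F_x(u)$, $-2(x/m)F_x(u)$ and $(x/m)^2F_x(u)$. This gives $G$. Since $G$ decreases on $[0,m]$ and $G(\rho m)=q$, the last claim follows.

For an untested window put $D=(1-\rho)m$. Then
$$D^2g=\{(N-x)^2-N\}+2(x-m)(N-x)+(x-m)^2.$$
The first two terms are uncorrelated, so $\mathbb V_xg=\{2x^2+4x(x-m)^2\}/D^4$. Substituting $|x-m|=D\sqrt G$ and $x\le m+D\sqrt G$ gives
$$\mathbb V_xg\le\frac{4m^2}{D^4}+\frac{4(1+m)}{D^2}G+\frac4DG^{3/2},$$
which suffices.

For a tested window, $u+2\le2m$. Hence $|g|\le9k\,1\{N\le u+2\}$ and $\mathbb V_xg\le81k^2F_x(u+2)$. If $x\ge m-1$, this is at most $a$. If $x<m-1$, then $F_x(u+2)\le(1+x+x^2)F_x(u)\le m^2F_x(u)$ and $kF_x(u)\le m^2G(x)$. The variance is then at most $b^2G(x)$. ■

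Now take a finite family of windows $W$, each meeting at most $\Delta$ members of the family, itself included. Let $V$ be the number of null windows that are rejected. Given $\alpha'\in(0,1)$, put

$$T=\sum_Wg_W(N_W),\quad\theta=\mathbb ET,\quad a_*=\sum_Wa_W,\quad b_*=\max_Wb_W,\quad\zeta=\Delta/\alpha',$$

$$\overline V=\left\lfloor\frac1{\alpha'}\max\left\{2T+2\sqrt{\zeta a_*},\ 256\,\zeta^2b_*^2\right\}\right\rfloor. \tag{10}$$

For an empty family set $\overline V=0$.

**Lemma 3** *For every intensity, $\mathbb P(V>\overline V)\le2\alpha'$. For $\beta'\in(0,1]$ there is a constant $C$, depending only on $\beta'$, such that with probability at least $1-\beta'\alpha'$,*
$$\overline V\le C\zeta^3\left(\theta+\sqrt{a_*}+b_*^2\right).$$

Proof: Disjoint windows have independent counts. By Lemma 2,
$$\mathbb VT\le\Delta\sum_W\mathbb Vg_W\le\Delta\,(a_*+b_*^2\theta+b_*\theta^{3/2}).$$
Let $\zeta'=\zeta/\beta'\ge1$. By Chebyshev's inequality, with probability at least $1-\beta'\alpha'$,
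$$|T-\theta|\le\sqrt{\zeta'a_*}+\sqrt{\zeta'b_*^2\theta}+\sqrt{\zeta'b_*}\,\theta^{3/4}\le\sqrt{\zeta'a_*}+\tfrac12\max\{\theta,\,256\,\zeta'^2b_*^2\}.$$
Since $1/\alpha'\le\zeta$, this proves the second claim. Taking $\beta'=1$ shows that $\theta$ is at most the maximum in (10), with probability at least $1-\alpha'$. Lemma 2 gives $\mathbb EV\le\theta$, so $V\le\theta/\alpha'$ with probability at least $1-\alpha'$. As $V$ is an integer, the first claim follows. ■

**Lemma 4** *Let $\rho$ range over a compact subset of $(0,1)$. There are constants $c,C$ such that a tested window with $m\ge C$ and $|x/m-1|\le\epsilon\le m^{-1/3}/2$ satisfies*
$$a\le e^{-mI(1,\rho^2)+Cm^{2/3}},\qquad G(x)\le\epsilon^2e^{-mI(1,\rho^2)/2+Cm^{2/3}},\qquad b^2\le e^{-cm}.$$
*It is rejected with probability at least $1-\exp(-cm^{1/3})$.*

Proof: We bound $q$ and $F_x(u+2)$ above by Chernoff's inequality. We bound $F_{\rho m}(u)$ below by applying Stirling's formula to its last term. This gives
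$$\log k\le-m\chi+Cm^{2/3},\qquad\log F_x(u+2)\le-mI(\rho^2,1)+Cm^{2/3},$$
where $\chi=I(1,\rho)-I(\rho^2,\rho)$. The second bound also holds at $x=m-1$. With $\rho=e^{-t}$, direct calculation shows that
$$\chi=(1+\rho^2)(t-\tanh t)>0,\qquad2\chi+I(\rho^2,1)=I(1,\rho^2).$$
The three bounds now follow from (9) and $G(x)\le\epsilon^2kF_x(u+2)^{1/2}$. The last claim is Chernoff's inequality again. ■

## 4 Bias Correction and False Discovery Control

Set $e_n=n^{-9/(2d+7)}$ and $\ell=n^{-1/(d+1)}$. Since $d\ge2$, the ratio $e_n/\gamma_2$ is a negative power of $n$. The procedure has four steps.

*Step 1: Fit.* Assign each point independently to a pilot sample with probability $1/\log n$. The remaining points form an independent Poisson process with intensity $n_2\nu$, where $n_2=n-n/\log n$. All window counts come from these remaining points.

From the pilot sample, Section 8.2 computes an integer $\widehat A$ and a fit $\widehat\nu\in\mathcal R_{\widehat A}$ with components $\widehat K,\widehat\mu,\widehat\nu_0$. It also computes a bound $\overline\nu_0$ with

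$$\mathbb P_\nu(\overline\nu_0<\nu_0)\le\alpha/3\qquad\text{for all }\nu\in\mathcal N. \tag{11}$$

If no fit is found, or if $|\overline\nu_0-\widehat\nu_0|>1/(2\widehat A)$, stop and report $\emptyset$. Otherwise let $K^-$ be the set of points of $\widehat K$ farther than $e_n$ from $\partial\widehat K$. Let $K^+$ be the set of points of $S$ within $e_n$ of $\widehat K$. Define $\widehat\tau$ and $\widehat\Omega$ by (4), using $\widehat K$, $\widehat\mu$ and $\overline\nu_0$.

*Step 2: Scan.* There are two designs. They involve constants $\Lambda_A\ge1$ and $C_A\ge1$ that are fixed in Theorem 4.

- Design I is used if $\Lambda\ge\Lambda_{\widehat A}$. Set $\delta=(\Lambda/n)^{2/(d+1)}$, $\eta=\Lambda^{-1/4}$ and $h(y)=(1+\eta)\delta\widehat\tau(y)$.
- Design II is used otherwise. Set $\delta=C_{\widehat A}\max\{(n\gamma)^{-4/(d-1)},\gamma_2\}\in(0,\infty]$, $\eta=1$ and $h(y)=\delta$.

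Let $\delta_j=2^j\delta$, and let $L$ be the first $j\ge0$ with $\delta_j\ge\ell$. For $j<L$ choose a maximal $\eta\sqrt{\delta_j}$-separated set $Y_j\subset\partial\widehat K$. Layer $j$ consists of the windows $K^-\cap B(y,2^jh(y))$, $y\in Y_j$, where the balls are defined from $\widehat K$. Layer $L$ consists of the half-open cubes of a grid of side $\ell$ that lie in $K^-$. Windows of area zero are discarded. For a window $W$ set

$$m=n_2\int_W\widehat\mu,\qquad\rho m=n_2\,\overline\nu_0\,\lambda(W).$$

The check in Step 1 ensures that $0<\rho<1$. In Design I all windows with $m\ge2$ are tested. In Design II only the cubes with $m\ge2$ are tested.

*Step 3: Shave.* If an $r$-ball $B$ contains a window, let $j(B)$ be the highest layer from which it contains one. Call $B$ *cleared* if it contains a rejected window of layer $j(B)$. A ball containing no window is not cleared. Put

$$R_0=\widehat K\setminus\bigcup\{B:\ B\text{ is an }r\text{-ball that is not cleared}\}.$$

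For a window $W$ in layer $j$, define its *territory* to be $\widehat K\cap\bigcup\{B:B\supset W,\ j(B)=j\}$. Let $t_j$ be the largest area of a territory in layer $j$, or zero if the layer is empty.

*Step 4: Check.* Compute $\overline V_j$ from (10) for layer $j$, with $\alpha'=\alpha_j=\alpha/\{3(j+1)(j+2)\}$. Let $U=\sum_jt_j\overline V_j$, and report

$$\widehat R=\begin{cases}K^+&\text{if }U+\lambda(K^+\setminus R_0)\le\gamma\lambda(R_0),\\ R_0&\text{if this fails but }U\le\gamma\lambda(R_0),\\ \emptyset&\text{otherwise.}\end{cases} \tag{12}$$

Error control does not depend on the quality of the fit.

**Theorem 3** *The procedure $\widehat R$ satisfies (3) for every $n\ge3$ and $\gamma\in[0,1)$.*

Proof: Condition on the pilot sample, and suppose that $\overline\nu_0\ge\nu_0$ and that Step 1 does not stop. Every window contained in $S_0$ is then null. Let $V_j$ be the number of rejected null windows in layer $j$.

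Take $s\in R_0\cap S_0$. By (1), $s$ lies in an $r$-ball $B$ that misses $S_1$. Because $s\in R_0$, this ball is cleared. It therefore contains a rejected window of layer $j(B)$. That window is null, and $s$ belongs to its territory. Hence
$$\lambda(R_0\cap S_0)\le\sum_jt_jV_j.$$
By Lemma 3, the right side is at most $U$ except with probability $2\sum_j\alpha_j\le2\alpha/3$. When it is at most $U$, each case of (12) has $\Gamma(\widehat R)\le\gamma$. Adding the probability in (11) completes the proof. ■

## 5 Power of the Procedure

Call the pilot *accurate* if Step 1 does not stop and

$$K^-\subset S_1\subset K^+,\qquad|\nu/\widehat\mu-1|\le n^{-0.3}\ \text{ on }K^-. \tag{13}$$

We need two lemmas, both proved in Section 8.

**Lemma 5** *If $\nu\in\mathcal R_A$, then with probability tending to one the pilot is accurate and $\widehat A\le A$. Moreover, $\widehat\Omega\to\Omega(\nu)$ in probability.*

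**Lemma 6** *Suppose that Step 1 does not stop, $\widehat A=A$, $\delta<\ell$ and $n$ is large. For $j<L$, the number $M_j$ of windows in layer $j$, their overlap $\Delta_j$ and their territories satisfy*
$$M_j\le C\eta^{1-d}\delta_j^{-(d-1)/2},\qquad\Delta_j\le C\eta^{1-d},\qquad t_j\le C\delta_j^{(d+1)/2}.$$
*Each of these windows has $1+O(e_n/\delta)$ times the area of the corresponding cap of $\widehat K$. The $r$-balls that contain no window cover a part of $\widehat K$ of area at most $(1+C\eta)\int_{\partial\widehat K}h(y)\,dy$.*

**Theorem 4** *The constants $\Lambda_A$ and $C_A$ can be chosen, depending only on $A,d,r,\alpha,\beta$, with the following property. For large $n$, given an accurate pilot with $\widehat A=A$, with conditional probability at least $1-\beta/2$,*

$$\lambda(S_1\setminus\widehat R)\le\begin{cases}(1+C\Lambda^{-1/4})\,\widehat\Omega\,(\Lambda/n)^{2/(d+1)}&\text{in Design I},\\ C\max\{(n\gamma)^{-4/(d-1)},\gamma_2\}&\text{in Design II},\\ 0&\text{if }\gamma\ge C\gamma_2.\end{cases}$$

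Proof: Write $\theta_j,a_j,b_j,\zeta_j$ for the quantities $\theta,a_*,b_*,\zeta$ of layer $j$. By Lemma 3 with $\beta'=\beta/4$, with probability at least $1-\beta/4$,

$$\overline V_j\le C\zeta_j^3(\theta_j+\sqrt{a_j}+b_j^2)\qquad\text{for all }j. \tag{14}$$

We work on this event. Every window has $\rho\in[c,1-c]$ and $m\le C\sqrt n$, and (13) gives $|x/m-1|\le n^{-0.3}$. So Lemma 4 applies, with $\epsilon=n^{-0.3}$, to each tested window with large $m$.

Layer $L$ has at most $n$ cubes. Each has $m\asymp n^{1/(d+1)}$, and $\zeta_L\le C\log^2n$. Lemma 4 and (14) give $\overline V_L=0$ for large $n$. With probability $1-o(1)$ all the cubes are rejected, and we assume this too.

If a ball contains a window but is not cleared, its part of $\widehat K$ lies in the territory of an unrejected window. Let $O_j$ count the unrejected windows of layer $j$. In both designs $\delta<\ell$ for large $n$, so Lemma 6 gives

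$$\lambda(S_1\setminus R_0)\le\lambda(K^+\setminus R_0)\le Ce_n+(1+C\eta)\int_{\partial\widehat K}h+\sum_{j<L}t_jO_j. \tag{15}$$

It remains to bound the last sum and to show that $U$ passes the check in (12).

*Design I.* We take $\Lambda_A$ large enough for each step below. Let $\Lambda^{(j)}=n\delta_j^{(d+1)/2}=2^{j(d+1)/2}\Lambda$. A window in layer $j<L$ has $m\asymp\Lambda^{(j)}$. If $\bar\mu$ is the average of $\widehat\mu$ over it, then (6) and Lemma 6 give
$$mI(1,\rho^2)=n_2\lambda(W)\,I(\bar\mu,\overline\nu_0^2/\bar\mu)=(1+\eta)^{(d+1)/2}\Lambda^{(j)}\{1+O(1/\log n)\}.$$
Now $(1+\eta)^{(d+1)/2}\ge1+3\eta/2$. Both $1/\log n\le1/\Lambda$ and $m^{-1/3}$ are small compared with $\eta$. Since $M_j\le n$, Lemma 4 yields
$$\theta_j+\sqrt{a_j}\le2\sqrt{M_j}\,e^{-(1+\eta)\Lambda^{(j)}/2},\qquad b_j^2\le e^{-c\Lambda^{(j)}}.$$
By Lemma 6 and (5),
$$\sqrt{M_j}\,e^{-\Lambda^{(j)}/2}\le C\eta^{(1-d)/2}\,n\gamma_1e^{-\Lambda/2}=C\eta^{(1-d)/2}\max(n\gamma,1).$$
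The factors $\zeta_j$ and $1/\eta$ grow at most polynomially in $\Lambda^{(j)}$, while $\eta\Lambda^{(j)}\ge(\Lambda^{(j)})^{3/4}$. So (14) gives
$$\overline V_j\le\max(n\gamma,1)\,e^{-\eta\Lambda^{(j)}/4}.$$
If $n\gamma\le1$, the integer $\overline V_j$ is zero. Thus in every case $\overline V_j\le n\gamma\,e^{-\eta\Lambda^{(j)}/4}$. As $t_j\le C\Lambda^{(j)}/n$,
$$U\le C\gamma\sum_j\Lambda^{(j)}e^{-\eta\Lambda^{(j)}/4}\le\eta\gamma.$$

By Lemmas 4 and 6, the last sum in (15) has mean at most
$$C\eta^{1-d}\sum_j\delta_j\exp\{-c(\Lambda^{(j)})^{1/3}\}\le\eta^2\delta.$$
It therefore exceeds $\eta\delta$ with probability at most $\eta\le\beta/8$. Off that event, (15) is at most $(1+C\eta)\widehat\Omega\delta$. Then $\lambda(R_0)\ge c\ge\eta$, so $U\le\gamma\lambda(R_0)$ and $\widehat R\supset R_0$. This proves the first bound and fixes $\Lambda_A$.

*Design II.* For large $n$ we have $\gamma\ge e^{-\Lambda_A/2}\gamma_1$. The windows in layers $j<L$ are untested, so $O_j=0$ and (15) is at most $C\delta$. In particular $\lambda(R_0)\ge c$. Put $m_j=n\delta_j^{(d+1)/2}$. By Lemma 2, (9) and (13),
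$$\theta_j\le CM_jn^{-0.6},\qquad\sqrt{a_j}\le C\sqrt{M_j}/m_j,\qquad b_j^2\le C(m_j^{-2}+m_j^{-1}).$$
The inequality $\delta_j\ge\gamma_2$ is equivalent to $1/m_j\le\delta_j^{-(d-1)/4}$. With $t_j\le Cm_j/n$ and $\zeta_j\le C(j+2)^2$, we obtain
$$U\le C\sum_{j<L}(j+2)^6\left\{\delta_jn^{-0.6}+\frac{\delta_j^{-(d-1)/4}}{n}\right\},$$
where $C$ does not depend on $C_A$. The first term in braces is at most $\ell n^{-0.6}=n^{-0.1}\gamma_1$, and $L\le C\log n$. The second is at most $2^{-j/4}C_A^{-1/4}\gamma$. Hence $U\le(CC_A^{-1/4}+o(1))\gamma$.

Choose $C_A$ so that $U\le\gamma\lambda(R_0)/2$ for large $n$. Then $\widehat R\supset R_0$, which proves the second bound. If $\gamma\ge\gamma_2$, then Design II is in use and $\delta=C_A\gamma_2$. When $\gamma/\gamma_2$ exceeds a large enough constant, (15) is at most $\gamma\lambda(R_0)/2$ as well, and $\widehat R=K^+\supset S_1$. ■

By Lemma 5, only finitely many values of $\widehat A$ matter at a regular $\nu$. In case (a) of Theorem 1, $\Lambda\to\infty$ and Design I is used. In case (b), $\Lambda$ is bounded above. If Design I is used there, then $\gamma\le\gamma_1$, so its bound is $O(n^{-2/(d+1)})=O((n\gamma)^{-4/(d-1)})$. The bound for Design II has this order too, because $\gamma\le\gamma_2$ implies $(n\gamma)^{-4/(d-1)}\ge\gamma_2$. Case (c) is the last line of Theorem 4. With Theorem 3, this proves all the upper bounds in Theorem 1.

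## 6 Lower Bounds

Fix a regular $\nu$ and any sequence of valid procedures $R$. We alter $\nu$ by lowering some caps to $\nu_0$ and possibly raising others. A lowered cap is removed by an $r$-ball, so the altered intensity lies in $\mathcal N$ and has the same background level. Let $\overline{\mathbb P}$ be the joint law of a random alteration and the data it generates. Any randomization in $R$ is counted as part of the data. Let $Z$ be the union of the lowered caps. Since $\lambda(R)\le1$, validity implies

$$\overline{\mathbb P}\big(\lambda(R\cap Z)>\gamma\big)\le\alpha. \tag{16}$$

Let $\mathcal L$ be the likelihood ratio of the data under $\overline{\mathbb P}$ and $\mathbb P_\nu$. For independent copies $\nu',\nu''$ of the altered intensity, the exponential formula for Poisson processes gives

$$\mathbb E_\nu\mathcal L^2=\mathbb E\exp\left\{n\int\frac{(\nu'-\nu)(\nu''-\nu)}{\nu}\right\}. \tag{17}$$

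The two laws of the data differ in total variation by at most $(\mathbb E_\nu\mathcal L^2-1)^{1/2}$. For a cap $Q_i$, write
$$I_i=n\int_{Q_i}I(\mu,\nu_0),\qquad D_i=n\int_{Q_i}(\mu-\nu_0)^2/\mu.$$

**Proof of the lower bound in Theorem 1(a):** Fix $\epsilon\in(0,1/4)$. Constants in this proof may depend on $\epsilon$. Let $\delta=(\Lambda/n)^{2/(d+1)}$, and note that $\Lambda\to\infty$.

*The caps.* Take a maximal $\eta\sqrt\delta$-separated set $y_1,\dots,y_M$ in $\partial K$, where $\eta$ is now a small constant. Let $Q_i=\mathrm{cap}(y_i,(1-\epsilon)\delta\tau(y_i))$. By Lemma 1(ii), for small $\eta$ these caps cover the strip
$$\Sigma=\{y-zv_y:\ y\in\partial K,\ 0<z<(1-2\epsilon)\delta\tau(y)\},$$
whose area is $(1-2\epsilon+o(1))\Omega\delta$. Write $i\sim j$ if $Q_i$ meets $Q_j$. Each $i$ has at most $C$ neighbors, itself included, and $\lambda(Q_i)\asymp\Lambda/n$. By (5),

$$M\asymp\delta^{-(d-1)/2}\ge e^{\Lambda}\max(n\gamma,1)^2/\Lambda. \tag{18}$$

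By (6) and (7), $2I_i+D_i\le(1-\epsilon)\Lambda$ for large $n$. By Lemma 1(i) and continuity along $\partial K$, we have $D_i-D_j=o(\Lambda)$ uniformly over $i\sim j$.

*The alteration cannot be detected.* Draw independent labels $\xi_i\in\{0,1\}$ with means
$$p_i=M^{-1/2}\exp(-D_i/2-\epsilon\Lambda/8),$$
and lower the caps labelled one. By (18), $s_j=\sum_{i\sim j}p_ie^{D_i}\le1$ for large $n$. For two independent labellings $\xi',\xi''$, the exponent in (17) is at most
$$\sum_i\xi_i''D_i\,1\{\xi_j'=1\text{ for some }j\sim i\}.$$
Integrating over $\xi''$ and then over $\xi'$ gives
$$\mathbb E_\nu\mathcal L^2\le\mathbb E\exp\Big(\sum_j\xi_j's_j\Big)\le\exp\Big(2\sum_jp_js_j\Big)\le\exp\big(Ce^{-\epsilon\Lambda/4+o(\Lambda)}\big)\to1.$$
So the total variation distance tends to zero.

*A powerful procedure includes many ordinary caps.* Let $\mathcal A$ be the event $\lambda(K\setminus R)\le(1-3\epsilon)\Omega\delta$. On $\mathcal A$,
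$$\sum_i\lambda(R\cap Q_i)\ge\lambda(R\cap\Sigma)\ge c\delta\asymp M\Lambda/n.$$
Hence at least $cM$ caps have $\lambda(R\cap Q_i)\ge c\Lambda/n$.

Let $\mathcal L_i$ be the likelihood ratio for lowering $Q_i$ alone. Under $\mathbb P_\nu$, $\log\mathcal L_i$ has mean $-I_i$ and variance $O(\Lambda)$. By the inequalities of Chebyshev and Markov, all but $o_P(M)$ caps have $\log\mathcal L_i\ge-I_i-\epsilon\Lambda/8$. Such a cap satisfies
$$p_i\mathcal L_i\ge p_*\equiv M^{-1/2}\exp(-\Lambda/2+\epsilon\Lambda/4).$$
Call a cap good if $\lambda(R\cap Q_i)\ge c\Lambda/n$ and $p_i\mathcal L_i\ge p_*$. Let $\mathcal A'$ be the event that there is a family $\mathcal F$ of at least $c'M$ disjoint good caps. The overlap is bounded, so for a small constant $c'$ a greedy selection gives
$$\mathbb P_\nu(\mathcal A)\le\mathbb P_\nu(\mathcal A')+o(1)\le\overline{\mathbb P}(\mathcal A')+o(1).$$

*Too many of these caps are background.* On $\mathcal A'$ choose $\mathcal F$ as a function of the data. Under $\overline{\mathbb P}$, condition on the data and on the labels outside $\mathcal F$. The caps in $\mathcal F$ are disjoint, so the likelihood factorizes and their labels are conditionally independent. If a member of $\mathcal F$ meets no lowered cap outside $\mathcal F$, its label has conditional odds $p_i\mathcal L_i/(1-p_i)\ge p_*$. Since $p_*\le1$, it is lowered with conditional probability at least $p_*/2$.

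The expected total number of lowered caps is at most $\sqrt M$. So, outside an event of probability $o(1)$, at least half the members of $\mathcal F$ are of this kind. By (18),
$$Mp_*\ge c\max(n\gamma,1)\,e^{\epsilon\Lambda/4}\Lambda^{-1/2}\to\infty.$$
With conditional probability $1-o(1)$, at least $cMp_*$ members of $\mathcal F$ are therefore lowered. In that case $\lambda(R\cap Z)\ge cMp_*\Lambda/n>\gamma$.

By (16), $\overline{\mathbb P}(\mathcal A')\le\alpha+o(1)$. Hence $\mathbb P_\nu(\mathcal A)<1-\beta$ for large $n$, and $\mathrm{miss}(R,\nu)\ge(1-3\epsilon)\Omega\delta$. Let $\epsilon\downarrow0$. ■

The remaining arguments use disjoint caps. For small $h$, Lemma 1(i) provides $M\asymp h^{-(d-1)/2}$ disjoint caps $Q_i$ of depth $h$. Each has area of order $h^{(d+1)/2}$, so their total area has order $h$. Given labels $\xi_i\in\{-1,0,1\}$, define

$$\nu_\xi=\nu+\sum_i\xi_i(\mu-\nu_0)1_{Q_i}. \tag{19}$$

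**Proof of the lower bound in Theorem 1(b):** Let
$$h=c_1\min\{(n\gamma)^{-4/(d-1)},\,n^{-2/(d+1)}\},\qquad m=nh^{(d+1)/2},\qquad p=\frac{c_0}{m\sqrt M}.$$
We choose the small constants $c_0$ and $c_1$ in that order, and then the constant $c$ of Theorem 1. We have $m\le c_1$ and $m\sqrt M\asymp(h/\gamma_2)^{(d+3)/4}$. Since $(n\gamma)^{-4/(d-1)}=\gamma_2(\gamma_2/\gamma)^{4/(d-1)}$, the condition $\gamma\le c\gamma_2$ ensures $p\le1/2$ for large $n$.

Let the labels be independent, equal to $1$ and to $-1$ with probability $p$ each. As $D_i\le Cm$, (17) gives
$$\mathbb E_\nu\mathcal L^2=\prod_i\{1+4p^2(\cosh D_i-1)\}\le e^{Cc_0^2}.$$
Choose $c_0$ so that the total variation distance is at most $(1-\alpha-\beta)/2$.

For small $c_1$, with $\mathbb P_\nu$-probability $1-o(1)$, at least $3M/4$ caps contain no data points. If $\lambda(K\setminus R)\le c_2h$ for a small constant $c_2$, then $R$ covers at least half the area of $3M/4$ caps or more. Let $\mathcal A'$ be the event that at least $M/2$ caps have both properties.

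Under $\overline{\mathbb P}$ the labels are independent given the data. For an empty cap the likelihood is largest at $\xi_i=-1$, so the cap is lowered with conditional probability at least $p$. Also $Mp\to\infty$. On $\mathcal A'$, with conditional probability $1-o(1)$,
$$\lambda(R\cap Z)\ge c_3Mp\,\frac mn=c_3c_0\frac{\sqrt M}{n}\ge c_4c_0\,c_1^{-(d-1)/4}\gamma,$$
where $c_3,c_4>0$ do not depend on $c_0$ or $c_1$. Choose $c_1$ so that this exceeds $\gamma$. Then (16) gives $\overline{\mathbb P}(\mathcal A')\le\alpha+o(1)$, and
$$\mathbb P_\nu(\lambda(K\setminus R)\le c_2h)\le\alpha+\frac{1-\alpha-\beta}2+o(1)<1-\beta.$$
Finally, $h\asymp(n\gamma)^{-4/(d-1)}$ when $\liminf\gamma/\gamma_1>0$. This completes the proof of Theorem 1. ■

**Proof of Theorem 2:** For (i), use (19) with $h=c_1n^{-2/(d+1)}$. Take $c_1$ so small that $x_i=n\int_{Q_i}(\mu-\nu_0)\le1$ for all $i$. Let the labels be independent, equal to $-1$ with probability $1/4$ and to $1$ otherwise.

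Regard the process on $Q_i$ as a background process plus excess points with density proportional to $\mu-\nu_0$. Under $\nu$ the number $N_i$ of excess points is Poisson with mean $x_i$. Under $\overline{\mathbb P}$ the number $N_i'$ is zero with probability $1/4$, and is otherwise Poisson with mean $2x_i$. The Poisson family has monotone likelihood ratio, so for every integer $j\ge0$,
$$\frac{\mathbb P(N_i'>j)}{\mathbb P(N_i>j)}\ge\frac34\cdot\frac{1-e^{-2x_i}}{1-e^{-x_i}}=\frac34(1+e^{-x_i})\ge1.$$
We can thus couple the counts so that $N_i\le N_i'$, independently over $i$. Using the same locations for the shared points gives data sets $X\subset X'$, with $X$ drawn from $\mathbb P_\nu$ and $(\xi,X')$ from $\overline{\mathbb P}$.

There is $c>0$ such that $\lambda(Z)\ge3cn^{-2/(d+1)}$ with probability $1-o(1)$. If also $\lambda(K\setminus R(X))\le cn^{-2/(d+1)}$, then monotonicity gives
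$$\lambda(R(X')\cap Z)\ge\lambda(R(X)\cap Z)\ge2cn^{-2/(d+1)}>\gamma.$$
By (16), $\mathbb P_\nu(\lambda(K\setminus R)\le cn^{-2/(d+1)})\le\alpha+o(1)$. This proves (i).

For (ii), note that $\lambda(K\setminus R)\ge\lambda(K\setminus R')-\gamma$, and apply Theorem 1(a) to $R'$ at tolerance zero. The last assertion holds because no alteration in this section changes $\nu_0$. ■

## 7 A Two-Dimensional Example

Suppose the only cluster is a disc of radius $\varrho$ and constant height $\mu$, lying away from the edge of the unit square. Let
$$\psi_n=\pi\varrho\left(\frac1\varrho+\frac1r\right)^{1/3}\left(\frac{\log n}{2Jn}\right)^{2/3}.$$
With $\gamma=n^{-\sigma}$, Theorem 1 gives the following values.

| Tolerance | Smallest missed area |
|---|---|
| $\gamma=0$ or $\sigma\ge1$ | $(1+o(1))\,\psi_n$ |
| $5/6<\sigma<1$ | $(1+o(1))\,(6\sigma-5)^{2/3}\,\psi_n$ |
| $4/5<\sigma\le5/6$ | of order $n^{-4(1-\sigma)}$ |
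| $0<\sigma<4/5$ | zero for large $n$ |

By Theorem 2, every augmentation misses at least $(1-o(1))\psi_n$ whenever $\sigma>2/3$. At $\sigma=3/4$, for instance, augmentation gains nothing to first order over the best familywise procedure. At the same tolerance, $\widehat R$ covers the whole disc with probability at least $1-\beta$ for large $n$.

## 8 Theoretical Background

### 8.1 Geometry of the Caps

**Proof of Lemma 1:** Expanding the square shows that $s\in B(y,h)$ if and only if
$$\phi_y(s)\le h\left(1-\frac{\langle s-y,v_y\rangle}{r}-\frac h{2r}\right).$$
Thus $\phi_y\le Ch$ on the cap. By (R2), any $s\in K$ with $\phi_y(s)\le Ch$ has $|s-y|\le C\sqrt h$. Substituting this back gives

$$K\cap\{\phi_y\le h(1-C\sqrt h)\}\subset\mathrm{cap}(y,h)\subset K\cap\{\phi_y\le h(1+C\sqrt h)\}. \tag{20}$$

The ball $B(y,h)$ is a translate by $h$ of a ball that misses $K$. So the cap lies within $h$ of $\partial K$.

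Use the coordinates of (R1), with axes along the principal directions. On the sets in (20), $|w|\le C\sqrt h$ and $|z|\le Ch$. Therefore
$$\phi_y=\{f_y(w)-z\}+\frac12\sum_i\Big(\kappa_i+\frac1r\Big)w_i^2+O(h^{3/2}).$$
Change variables from $z$ to $f_y(w)-z>0$ and integrate the areas of the ellipsoidal sections. Up to a factor $1+O(\sqrt h)$, the result is $\int_0^h\omega_{d-1}(2t)^{(d-1)/2}\mathcal K^{-1/2}\,dt$. This proves (i).

By (R1), $|v_y-v_{y'}|\le C|y-y'|$ and $|\langle y-y',v_{y'}\rangle|\le C|y-y'|^2$. Hence
$$\phi_{y'}(s)\le\phi_y(s)+C|y-y'|\,(|s-y|+|y-y'|).$$
On $\mathrm{cap}(y,h)$ the right side is at most $h\{1+C(\sigma+\sigma^2+\sqrt h)\}$. Part (ii) follows from the left inclusion in (20) at $(y',h')$, because $h'(1-C\sqrt{h'})$ increases for small $h'$.

For (iii), (R1) implies that each point of $\overline K$ lies in the closure of an open ball of radius $h$ contained in $K$. If the center of $B$ is in $\overline K$, such a ball lies in $B$. Otherwise let $y$ be a point of $\overline K$ nearest to the center. Then $B=B(y,h')$ with $0<h'<r$. If $h'\ge2h$, the open ball of radius $h$ centered at $y-hv_y$ lies in $B\cap K$. ■

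**Proof of Lemma 6:** In both designs $h(y)/\delta$ is Lipschitz and bounded away from zero and infinity, with constants depending only on $A,d,r$. Also $\delta\ge\gamma_2$, and $\sqrt\ell\le\eta$ for large $n$. The bounds on $M_j$ and $\Delta_j$ follow from Lemma 1(i) and the separation of $Y_j$. Passing from $\widehat K$ to $K^-$ removes area $O(e_n\delta_j^{(d-1)/2})$ from a cap in layer $j$. This gives the claim about areas.

Let $B$ be an $r$-ball that meets $\widehat K$ and contains no cube of layer $L$. Every ball of radius $2\sqrt d\,\ell$ in $\widehat K$ contains such a cube. By Lemma 1(iii), $B=B(y,h')$ with $h'\le C\ell$. Suppose that $B$ also contains no window of layer $j<L$, and choose $y'\in Y_j$ within $\eta\sqrt{\delta_j}$ of $y$. Lemma 1(ii), applied to the cap at $y'$, forces

$$h'\le(1+C\eta)\,2^jh(y'). \tag{21}$$

Now suppose $j(B)=j<L$. Then $h'\le C\delta_j$. This follows from (21) for layer $j+1$ if $j+1<L$, and from $\ell\le2\delta_j$ otherwise. By Lemma 1(i), $B\cap\widehat K$ has diameter at most $C\sqrt{\delta_j}$ and lies within $C\delta_j$ of $\partial\widehat K$. The balls that form a territory share a window, so the territory has the same two properties. Hence $t_j\le C\delta_j^{(d+1)/2}$.

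Finally, suppose that $B$ contains no window, and let $s\in B\cap\widehat K$. By (21) with $j=0$, the point $y''$ of $\partial\widehat K$ nearest to $s$ is within $C\sqrt\delta$ of $y'$, and $|s-y''|\le h'\le(1+C\eta)h(y'')$. All such points $s$ lie in a strip along $\partial\widehat K$. Normal coordinates on this strip have Jacobian $1+O(\delta)$, so its area is at most $(1+C\eta)\int h$. ■

### 8.2 The Pilot Estimate

The pilot is a minimum distance fit, and its rates are of the kind found in Korostelev and Tsybakov (1993). Let $n_1=n/\log n$, and let $N_1(E)$ be the pilot count in a set $E$.

Divide $S$ into $\lceil\log n\rceil^d$ equal cubes. For each cube compute the exact Poisson upper confidence limit for the average of $\nu$, with error probability $\alpha/(3\lceil\log n\rceil^d)$. Let $\overline\nu_0$ be the smallest of these limits. Every average is at least $\nu_0$, which proves (11). The limits are uniformly consistent. For regular $\nu$ a corner cube eventually lies in $S_0$, so $\overline\nu_0\to\nu_0$ in probability.

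Let $\mathcal E$ be the family of sets $\{s\in Q:|P(s)|\le e_n/20\}$. Here $Q$ is a dyadic subcube of $S$ with side at least $1/n$, and $P$ is a polynomial of degree at most four with coefficients in $n^{-2}\mathbb Z\cap[-n,n]$. This family has at most $n^C$ members and includes the cubes themselves. Say that $\nu'$ *fits* if

$$\Big|N_1(E)-n_1\int_E\nu'\Big|<\log^2n\,\Big(1+\sqrt{n_1\lambda(E)}\Big)\qquad\text{for all }E\in\mathcal E. \tag{22}$$

Fix an $L^1$-dense sequence in each $\mathcal R_A$. Let $\widehat A$ be the least $A$ whose sequence has a member that fits, and let $\widehat\nu$ be the first such member.

**Proof of Lemma 5:** By Bernstein's inequality and a union bound, $\nu$ itself fits with probability tending to one. In that case $\widehat A\le A$, because (22) is an open condition in $L^1$. Apply (22) to both $\nu$ and $\widehat\nu$. If $\nu-\widehat\nu$ has constant sign and modulus at least $\epsilon\in(0,1]$ on some $E\in\mathcal E$, it follows that

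$$\epsilon^2\lambda(E)\le16(\log n)^5/n. \tag{23}$$

The rest of the proof is deterministic. It applies to any sequence $\widehat\nu\in\mathcal R_A$ that satisfies (23).

We use two facts about polynomials $P$ of bounded degree, both obtained by scaling from the equivalence of norms. First, a ball $D$ of radius $\varrho$ contains a ball of radius $c\varrho$ on which $|P|\ge\frac12\sup_D|P|$. Second, $\sup_{D'}|P|\ge c\sup_D|P|$ for each ball $D'\subset D$ of radius $\varrho/4$.

*Consistency.* A corner cube of fixed size misses both $K$ and $\widehat K$, so (23) gives $\widehat\nu_0\to\nu_0$. Thus $\nu-\widehat\nu\ge1/(2A)$ on $K\setminus\widehat K$ and $\widehat\nu-\nu\ge1/(2A)$ on $\widehat K\setminus K$ for large $n$. By (23), neither set then contains a ball of radius $n^{-1/(2d)}$.

By (R1) and the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\widehat K$ converges to an open set $K'$, with the local graphs converging in $C^4$. Neither $K\setminus K'$ nor $K'\setminus K$ has interior points. Both $K$ and $K'$ are the interiors of their closures, so $K'=K$.

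Consequently $\partial\widehat K$ is eventually a normal graph over $\partial K$. In the coordinates at $y\in\partial K$, on a neighborhood of fixed size, $\widehat K=\{z<\widehat f_y(w)\}$. Uniformly in $y$, the functions $\widehat f_y$ are bounded in $C^5$ by the implicit function theorem, and $\widehat f_y-f_y\to0$ in $C^2$.

*The boundary.* Suppose that $|\widehat f_y(0)|\ge e_n/2$ for some $y$. Take $\varrho=ce_n^{1/5}$, with $c$ so small that $f_y$ and $\widehat f_y$ are within $e_n/100$ of their quartic Taylor polynomials on $|w|\le\varrho$. These polynomials differ by at least $e_n/4$ on a sub-ball $D$ whose radius has order $\varrho$.

Let $P$ be $z$ minus the average of the two polynomials, written in the original coordinates and with its coefficients rounded to $n^{-2}\mathbb Z$. Over $D$, the slab $\{|P|\le e_n/20\}$ lies between the two graphs. Cover the part of the slab over the middle half of $D$ by a bounded number of dyadic cubes that project into $D$. One of them cuts out a set $E\in\mathcal E$ of area at least $ce_n\varrho^{d-1}$. Then (23) gives $e_n^{(d+4)/5}\le C(\log n)^5/n$.

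This is false for large $n$, since $9(d+4)<5(2d+7)$ when $d\ge2$. So the normal graph has height less than $e_n/2$, and $K^-\subset K\subset K^+$.

*The height.* Suppose that $|\widehat\mu(s)-\mu(s)|\ge\epsilon=n^{-0.31}$ at some $s\in\overline K$. Put $\varrho=c\epsilon^{1/d}$, so that $e_n=o(\varrho)$. The ball of radius $\varrho$ about $s$ contains a ball of radius $\varrho/4$ that lies in $K\cap\widehat K$. Apply the two polynomial facts to the Taylor polynomial of $\widehat\mu-\mu$ of degree $d-1$, whose error is at most $C\varrho^d$. For small $c$ we obtain a dyadic cube with area of order $\epsilon$, on which $\nu-\widehat\nu$ has constant sign and modulus at least a constant times $\epsilon$. Then (23) gives $n^{-0.93}\le C(\log n)^5/n$, which is again false for large $n$.

This proves (13). Step 1 does not stop, with probability tending to one, because $\widehat\nu_0$ and $\overline\nu_0$ both converge to $\nu_0$. The curvatures, surface elements and heights converge uniformly, so $\widehat\Omega\to\Omega(\nu)$ in probability. ■

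## 9 Discussion

We have found the power envelope for scan clustering at regular intensities, under the separation condition of PGVW with a known radius. The result bears on their question about bandwidths. If $\gamma=n^{-\sigma}$ with $2/(d+1)<\sigma<1$, Theorem 2 shows that no set of bandwidths lets an augmented familywise test reach the envelope. Shaving does reach it when the windows follow the boundary and the tolerance is spent through a bound on the number of false windows. Combining dyadic scales then costs nothing to first order in regime (a).

Some limits of the result should be kept in mind. Error control is uniform over $\mathcal N$, but the power statements are asymptotic at a fixed regular intensity. We have not found the constant in regime (b). For $c\gamma_2<\gamma<C\gamma_2$, Theorem 4 shows only that the envelope is $O(\gamma_2)$. The pilot search and the constants $\Lambda_A$ and $C_A$ were chosen for the proofs. Theorem 3 allows any other fit in their place, which may help in designing a practical version.

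The main open case is that of clusters that rise continuously from the background. The procedure remains valid for them, but the information in a cap then depends on the profile of the edge, and we expect both thresholds in (2) to move.
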